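# Trading Volume Certifies Efficiency: The Empirical Price of Anarchy of Double Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of results describe the efficiency of the double auction. Worst-case analysis guarantees nothing, because there are equilibria without trade. Large-market theory guarantees a great deal, but under conditions on value distributions that an observer does not see.

We show that the volume of trade alone certifies efficiency, by determining the *empirical price of anarchy* of Hoy, Nekipelov and Syrgkanis for this market. Suppose that single-unit traders have independent private values, and that volume has mean $K$ and standard deviation $\sigma$. Then the worst ratio of optimal to equilibrium gains from trade is

$$1+\Theta\!\left(\frac{1}{K(1+\sigma)}\right).$$

The upper bound holds for every Bayes-Nash equilibrium and any number of traders, with no symmetry, density, boundedness or no-overbidding assumption. The volume of a single auction therefore yields a confidence bound on efficiency. The same rate holds for traders with boundedly many units who do not overbid, once $\sigma$ exceeds a multiple of $\log K$.

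## 1 Introduction

The double auction, or call market, collects bids from buyers and sellers and clears them at one price. It is the standard model of price formation, and versions of it open stock exchanges and clear electricity markets. A basic question is how much of the available gains from trade it realizes when traders are strategic. The price of anarchy gives no answer. If all buyers bid low and all sellers ask high, nobody can trade profitably by deviating alone, so the worst-case ratio is infinite.

Economic theory avoids this problem by studying growing sequences of markets with well-behaved value distributions. An analyst who faces one particular market does not know whether it lies far along such a sequence. The conditions also matter: an equilibrium can have a positive chance of trade, in a market with arbitrarily many efficient trades, and still lose almost everything (Proposition 13).

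Hoy, Nekipelov and Syrgkanis [2015] proposed a third approach. Their empirical price of anarchy takes the worst case only over the distributions and equilibria that are consistent with observed data. They bound it by comparing an auction's revenue with the prices that each bidder faces, and they certify between 28% and 67% efficiency in a sample of search auctions. This raises two questions. Can data certify nearly full efficiency where worst-case analysis certifies nothing? How little data is enough?

We answer both for the double auction, where there is no revenue and their bound does not apply. It is enough to count trades. Every equilibrium with expected volume $K$ realizes a $1-O(1/K)$ fraction of the optimal gains. If volume fluctuates on the scale $\sqrt K$, the fraction is $1-O(K^{-3/2})$. Both rates are tight, as are all the rates between them.

### 1.1 Methods

**Theoretical** We account for the loss one price at a time. A trader who shades her bid profits only when that bid sets the price, and at most one buyer and one seller do so in any auction. Their total profit from shading is an $O(1/(K(1+\sigma)))$ share of the surplus. This bounds the loss from traders who should have traded at the clearing price.

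The difficulty lies with traders whose values fall *inside* the interval of clearing prices. There may be far more than $K$ of them, and their chance of trading may be arbitrarily small. We show that either their loss can be charged to nearby outcomes, or the market is nearly deterministic. In the second case, one side must have some chance $f>0$ of an opening. The benefit and the cost of competing for that opening are both proportional to $f$. The factor $f$ cancels, and the resulting bound does not depend on how rare the opening is.

**Econometrics** The guarantee depends on two moments of one observed integer. No bids, prices or identities are needed, and the sampling error does not depend on the number of traders.

**Robustness**

- **Strategies.** The main theorem allows mixed, asymmetric and weakly dominated strategies.
- **Many units and approximate equilibrium.** When volume fluctuates enough and traders do not overbid, the guarantee extends to multi-unit traders and degrades linearly in their total regret.
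- **Limits.** No such guarantee holds under arbitrary correlation of values, or for approximate equilibria with constant volume. We have not optimized the constants, which are large.

### 1.2 Contributions

- **A tight empirical price of anarchy.** We determine the worst-case loss up to constant factors, for every mean and standard deviation of volume (Theorem 3).
- **Multi-unit traders.** We obtain the same rate, up to a term exponentially small in $\sigma$, despite the incentive to reduce demand (Theorem 10).
- **Certificates.** We give confidence bounds from one or two observed auctions (Corollary 12).

### 1.3 Related Work

The empirical price of anarchy is due to Hoy et al. [2015, 2017], who build on the covering framework of Hartline et al. [2014]. We borrow their plan of pairing a best-response inequality with an observable property of play.

The auction we study comes from Chatterjee and Samuelson [1983] and Wilson [1985]. With two traders its equilibria already range from second best to worthless [Leininger et al., 1989]. Rustichini et al. [1994] prove a relative loss of $O(1/n^2)$ for symmetric equilibria with trade, when each side has $n$ traders with a fixed regular distribution.

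The closest work is that of Cripps and Swinkels [2006]. They prove a loss of $O(1/n^{2-\alpha})$, for every $\alpha>0$, in all equilibria with trade. They allow asymmetry, multiple units and some dependence, but they assume bounded values and rule out asymptotic gaps and atoms. Under those conditions their rate is faster than ours. Our bounds hold in each finite market without such conditions, and Section 6 shows that the faster rate is then false. The idea that a small chance of trade sets off competition appears in their work. Its complete-information ancestor is the result of Dubey [1982] that active equilibria of market games are competitive.

Distribution-free guarantees are known for other mechanisms. McAfee [1992] designs a truthful double auction that gives up at most the least valuable trade. Following Swinkels [2001], Feldman et al. [2016] prove $1-O(1/\sqrt n)$ efficiency for simultaneous one-sided uniform-price auctions in which bidders are absent at random. Our use of anti-concentration follows that line of work, except that we read the randomness off the data.

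## 2 Preliminaries

There are finitely many buyers and sellers of one good, and at least one of each. A buyer wants at most $d$ units and has nonincreasing marginal values. A seller owns at most $d$ units and has nondecreasing marginal costs, which we also call values. Utilities are quasilinear. Values are real, private, and independent across traders. In Sections 3, 5 and 6 we take $d=1$, and write $v_i$ and $b_i$ for the value and bid of trader $i$.

In the *$\kappa$-double auction*, each trader submits one bid per unit, ordered as her values are. Let $m$ be the number of units that sellers own. Bids are ranked from highest to lowest. In a tie, buy bids rank above sell bids. Remaining ties follow a fixed or uniformly random order of the traders, and each trader's earlier units trade first.

Buy bids among the top $m$ buy, and sell bids outside the top $m$ sell. These units are *active* and the others are *idle*. Let $x^+$, $x$ and $y$ be the bids ranked $m-1$, $m$ and $m+1$, with $x^+=\infty$ if $m=1$. All trades take place at the price

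$$P=\kappa x+(1-\kappa)y .$$

We fix $\kappa\in(0,1)$ and put $\lambda=\min(\kappa,1-\kappa)$.

Strategies may be mixed. We assume throughout that values and bids have finite means. In a Bayes-Nash equilibrium, no trader can raise her expected utility by changing her strategy.

The realized gains from trade $G$ are the total value of the active buy units minus that of the active sell units. They equal the sum of the traders' utilities. Let $G^*$ be the largest gains that are feasible at the realized values. We write $\mathrm{GFT}=\mathbf E G$ and $\mathrm{OPT}=\mathbf E G^*$.

We use three conventions.

- The letters $C$ and $c$ denote positive absolute constants, which may change between uses.
- Negating all values and bids exchanges buyers with sellers and $\kappa$ with $1-\kappa$. Each statement about buyers therefore has a mirror image for sellers.
- Price levels $p$ are chosen outside the countable set of atoms of the values and bids. This affects no integral.

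### 2.1 Demand, supply and the data

Let $D(p)$ count the buy units with value above $p$, and let $S(p)$ count the sell units with value below $p$. Then $G^*=\int\min(D,S)\,dp$, and so

$$\mathrm{OPT}\le M:=\int w(p)\,dp,\qquad\text{where } w(p):=\min(\mathbf E D(p),\mathbf E S(p)).$$

Let $\hat D(p)$ and $\hat S(p)$ be the same counts for bids. The submitted excess demand is

$$z(p)=\hat D(p)-\hat S(p)=\#\{\text{bids above }p\}-m .$$

Thus $z(p)<0$ when $p>x$, $z(p)=0$ when $y<p<x$, and $z(p)>0$ when $p<y$. Also, $z(p)=-1$ exactly when $x<p<x^+$.

Let $A_B(p)$ count the buy units with bid below $p$ and value above $p$. Let $I_B(p)$ count the idle buy units with value above $p$. Note that $I_B(p)\le A_B(p)$ for $p>y$. Their mirror images are $A_S$ and $I_S$.

**Observation 1.** *Suppose that all active buy units have value at least $x$ and all active sell units have value at most $y$. Then $G\ge0$ and $G^*-G=\int\ell(p)\,dp$, where $\ell\le\min(I_B,S)$ for $p>y$ and $\ell\le\min(I_S,D)$ for $p<x$.*

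Indeed, $G=\int\gamma(p)\,dp$, where $\gamma(p)$ counts the active buy units with value above $p$ if $p>y$, and the active sell units with value below $p$ if $p<x$. The two counts agree on $(y,x)$. Take $\ell=\min(D,S)-\gamma$.

The analyst observes only the *volume* $Q$, which is the number of units traded. Let $K>0$ be its mean and $\sigma$ its standard deviation. The next lemma collects the consequences of independence that we need. Its proof is in the appendix.

**Lemma 1.** *The following hold for every strategy profile, every price $p$ and every integer $r\ge d$.*

*(a) $\sigma^2\le 2dK$ and $\Pr(Q\le K/2)\le e^{-K/(18d)}$. For $t>0$, $\Pr(Q\ge K+t)\le e^{-t^2/(4d(K+t))}$.*

*(b) $Q$ lies between $\hat D(p)$ and $\hat S(p)$, and $\sigma^2\le4\,\mathbf E[z(p)^2]$.*

*(c) $\Pr(|z(p)|\le r)\le Cr/(1+\sigma)$.*

*(d) Let $T=\sum_iT_i$, where $T_i\ge0$ depends only on the values and bids of trader $i$. For $-\infty\le a\le b\le\infty$,*

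$$\mathbf ET\cdot\Pr(a+d\le z\le b-d)\le\mathbf E[T\,\mathbf 1\{a\le z\le b\}]\le\mathbf ET\cdot\Pr(a-d\le z\le b+d).$$

*(e) If $d=1$ or $K\ge4d$, then*

$$\Delta(r):=\int\mathbf E\left[\frac{\min(D,S)}{Q}\,\mathbf 1\{Q\ge1,\ |z|\le r\}\right]dp\le M\left(\frac{Cr}{K(1+\sigma)}+e^{-K/(18d)}\right).$$

For $d=1$ we also use a standard fact about sums of independent Bernoulli variables. The support is an interval of integers, and the probabilities $\rho_j$ are *log-concave*, meaning that $\rho_{j-1}\rho_{j+1}\le\rho_j^2$.

## 3 Price of Anarchy from Volume

**Definition 2** (Empirical Price of Anarchy). *$\mathrm{EPoA}(K,\sigma)$ is the supremum of $\mathrm{OPT}/\mathrm{GFT}$ over all markets with $d=1$ and all Bayes-Nash equilibria whose volume has mean at least $K$ and standard deviation at least $\sigma$. We set $0/0=1$.*

**Theorem 3.** *For all $K>0$ and $0\le\sigma\le\sqrt{2K}$,*

$$1+\frac{c}{K(1+\sigma)}\ \le\ \mathrm{EPoA}(K,\sigma)\ \le\ 1+\frac{C}{\lambda^2K(1+\sigma)} .$$

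By Lemma 1(a), this range includes every feasible pair of moments. The lower bound is proved in Section 6. For the upper bound, fix an equilibrium and let $K$ and $\sigma$ be its own moments. The argument has three parts:

1. Bound the loss outside the clearing interval $(y,x)$.
2. Charge the loss inside the interval to nearby outcomes, wherever these are likely enough.
3. Use competition for rare openings at all remaining prices.

### 3.1 Best Responses

Let $Y_i$ and $X_i$ be the $m$-th and $(m-1)$-th highest bids among the traders other than buyer $i$, with $X_i=\infty$ if $m=1$. With bid $b$, she buys if $b>Y_i$ and does not if $b<Y_i$. When she buys, she pays $(1-\kappa)Y_i+\kappa\min(b,X_i)$. Bidding her value thus gives her

$$(1-\kappa)(v_i-Y_i)^++\kappa(v_i-X_i)^+. \tag{1}$$

We always have $Y_i\le x$, with equality if she is idle. Call the trader ranked $m$ the *pivot*. The payment formula gives the following.

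**Observation 2.** *Let buyer $i$ raise her bid to some $b'\le v_i$.*

- *If she was idle, her utility does not fall. If also $x<b'$, it rises by at least $v_i-(1-\kappa)x-\kappa b'$.*
- *If she was the pivot, her utility falls by $\kappa(\min(b',x^+)-x)$.*
- *Otherwise her utility is unchanged.*

We first show that equilibrium limits overbidding. Let $\bar x\le\infty$ be the essential supremum of $x$.

**Lemma 4.** *Almost surely, every active buyer has $v_i\ge\min(b_i,\bar x)\ge x$.*

*Proof.* When $b_i>v_i$, the payoff (1) is at least her actual payoff. It is strictly larger if she is active and $v_i<X_i$. She could bid $\min(b_i,v_i)$, so

$$\Pr(i\text{ is active},\ v_i<b_i,\ v_i<X_i)=0. \tag{2}$$

Suppose that the lemma fails. Then for some $p<\bar x$, with positive probability $i$ is active and $v_i<p<b_i$. Let $n_i$ count the other bids above $p$. By (2), $n_i\le m-2$ with positive probability. Since $p<\bar x$, also $n_i\ge m-1$ with positive probability.

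The support of $n_i$ is an interval, so $n_i=m-1$ with positive probability. This is the event $Y_i<p<X_i$. It is independent of the event $v_i<p<b_i$, and their intersection contradicts (2). $\square$

By Lemma 4 and its mirror image, Observation 1 applies almost surely.

**Lemma 5** (Value Covering).

$$\mathrm{GFT}\ge\lambda\int\big[\mathbf ED\cdot\Pr(z<0)+\mathbf ES\cdot\Pr(z>0)\big]\,dp\ \ge\ \lambda\int w\cdot\Pr(z\ne0)\,dp .$$

*Proof.* By (1) and independence, the expected utility of buyer $i$ is at least $(1-\kappa)\int\Pr(v_i>p)\Pr(Y_i<p)\,dp$. Since $Y_i\le x$, we have $\Pr(Y_i<p)\ge\Pr(z(p)<0)$. Sum over buyers and add the mirror image. $\square$

Let $L_B=\int_x^\infty I_B\,dp$, which is the sum of $(v_i-x)^+$ over idle buyers. If the pivot is a buyer with value $v$, let $g_B=\min(v,x^+,\bar x)-x$. Otherwise let $g_B=0$. Define $L_S$ and $g_S$ symmetrically.

**Lemma 6** (Price Impact). $\ \mathbf E[L_B+g_B+L_S+g_S]\le\Delta(1)/\lambda$.

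*Proof.* Fix $\eta>0$. For each buyer separately, consider the deviation to $\max(b_i,\min(v_i,\bar x+\eta))$. By Observation 2, she gains at least $(1-\kappa)(v_i-x)^+$ if she is idle, and loses at most $\kappa(g_B+\eta)$ if she is the pivot. Summing the equilibrium conditions and letting $\eta\to0$ gives $(1-\kappa)\mathbf EL_B\le\kappa\,\mathbf Eg_B$. Hence $\mathbf E[L_B+g_B]\le\mathbf Eg_B/\lambda$.

If $x<p<x+g_B$, then $z(p)=-1$ and $Q\ge1$. The pivot has value above $p$. So does every other active buyer, by Lemma 4, because she bids at least $x^+$. Every active seller has value below $p$. Thus $\min(D(p),S(p))\ge Q$.

The mirror statement holds on $(y-g_S,y)$, where $z=1$. Integrating over both intervals gives $\mathbf E[g_B+g_S]\le\Delta(1)$. $\square$

### 3.2 Covered Prices

Write $\pi_j(p)=\Pr(z(p)=j)$. We call a price *covered* if $\pi_0\le20\max(\pi_{-1},\pi_1)$. At a covered price $\Pr(z\ne0)\ge1/21$, so Lemma 5 gives

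$$\int_{\text{covered}}w\,dp\le21\,\mathrm{GFT}/\lambda. \tag{3}$$

**Lemma 7** (Spread Covering).

$$\mathrm{OPT}-\mathrm{GFT}\le\frac{21\,\Delta(1)}{\lambda}+\int_{\text{uncovered}}\min(\mathbf EA_B,\mathbf EA_S)\,dp .$$

*Proof.* By Observation 1,

$$G^*-G\le L_B+L_S+\int\min(A_B,A_S)\,\mathbf 1\{z=0\}\,dp .$$

Consider a price with $0<\pi_0\le20\pi_{-1}$. It satisfies $p<\bar x$. For a buyer $i$, let $q=\Pr(b_i>p)$, and let $\rho_j$ be the probability that exactly $m+j$ other bids exceed $p$. Then $\pi_j=(1-q)\rho_j+q\rho_{j-1}$, and log-concavity gives

$$\rho_0\pi_{-1}-\rho_{-1}\pi_0=q(\rho_0\rho_{-2}-\rho_{-1}^2)\le0 .$$

So $\rho_0\le20\rho_{-1}$. Multiplying by $\Pr(b_i<p<v_i)$ and summing over buyers yields

$$\mathbf E[A_B\mathbf 1\{z=0\}]\le20\,\mathbf E[A_B\mathbf 1\{z=-1\}].$$

When $z(p)=-1$, a buyer who bids below $p$ is idle or is the pivot. Therefore

$$\int_{p<\bar x}A_B\mathbf 1\{z=-1\}\,dp\le L_B+g_B.$$

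Prices with $0<\pi_0\le20\pi_1$ are symmetric, and prices with $\pi_0=0$ contribute nothing. Lemma 6 completes the proof. $\square$

### 3.3 Uncovered Prices

At an uncovered price, nearly every trader bids on a predictable side. For a set $H$ of traders, let

$$f_H(p)=\sum_{i\in H}\Pr(b_i\le p),\qquad f_L(p)=\sum_{i\notin H}\Pr(b_i>p).$$

**Lemma 8.** *Suppose that some price is uncovered. Then $\sigma<1$, and there is a set $H$ of $m$ traders such that $f_H(p)+f_L(p)\le1/4$ at every uncovered price.*

*Proof.* At an uncovered price, log-concavity gives $\pi_j\le20^{-|j|}$. Hence $\mathbf E[z^2]\le2\sum_{j\ge1}j^220^{-j}<1/8$, and $\sigma<1$ by Lemma 1(b).

Let $q_i=\Pr(b_i>p)$ and $H=\{i:q_i>1/2\}$. Then

$$f_H+f_L=\sum_i\min(q_i,1-q_i)\le2\operatorname{Var}z\le1/4.$$

Since $z$ is an integer, $|\mathbf Ez|\le\mathbf E[z^2]<1/8$. Thus $|H|$ is within $3/8$ of $m$, and so equals $m$. The set $H$ can only shrink as $p$ grows, so it is the same at all uncovered prices. $\square$

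Fix this $H$. Let $J=(s,t)$ be the interior of the bounded interval on which both $f_H\le1/4$ and $f_L\le1/4$. It contains all but at most two of the uncovered prices. Assume that $J$ is nonempty.

Let $k$ be the number of buyers in $H$, which is also the number of sellers outside $H$. We call these $2k$ traders *insiders* and the rest *outsiders*. A trader *strays* at $p$ if she is in $H$ and bids below $p$, or is outside $H$ and bids above $p$.

We record three estimates. First, Lemma 1(b) shows that $Q$ is at most $k$ plus the number of strays. So for $p\in J$,

$$K\le k+f_H(p)+f_L(p)\le k+1/2. \tag{4}$$

Second, take $p<p'$ in $J$. With probability at least $1/2$, all of $H$ bids above $p'$ and everyone else bids below $p$. In that event $G\ge k(p'-p)$. Hence

$$k|J|\le2\,\mathrm{GFT}\le\mathrm{GFT}/\lambda. \tag{5}$$

Third, for $p<s$ we have $f_H\le1/4<f_L$, so $\Pr(z>0)\ge\frac34(1-e^{-1/4})>\frac17$. By Lemma 5,

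$$\int_{-\infty}^s\mathbf ES\,dp\le7\,\mathrm{GFT}/\lambda. \tag{6}$$

Let $a_B(p)$ be the expected number of outsider buyers with value above $p$, and let $a_S(p)$ be its mirror image. The next lemma is the main step. Its conclusion does not depend on how small $f_H(p)$ is.

**Lemma 9** (Competition for Rare Openings). *If $k\ge1$, $p\in J$ and $f_H(p)>0$, then*

$$\int_p^ta_B(u)\,du\le\frac{21\,\mathrm{GFT}}{\lambda k}.$$

*Proof.* Put $f=f_H(p)$. For each outsider buyer separately, consider raising her bid to $p$ whenever $b_i<p<v_i$. We use Observation 2 to bound the total benefit and the total cost of these deviations.

*Benefit.* Let $h_i=(\min(v_i,t)-p)^+\mathbf 1\{b_i<p\}$, so that $h_i\le|J|$. Let $\mathcal E$ be the event that exactly one member of $H$ strays and nobody else does. On $\mathcal E$ we have $z(p)=-1$, and all but at most one of the outsider buyers are idle. Each idle one gains at least $h_i$.

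We have $\Pr(\mathcal E)\le f$. By independence,

$$\mathbf E[h_i\mathbf 1_{\mathcal E}]\ge f(1-f)(1-f_L(p))\,\mathbf Eh_i\ge\tfrac f2\,\mathbf Eh_i.$$

The total expected benefit is thus at least $\frac f2\sum_i\mathbf Eh_i-f|J|$.

*Cost.* A cost arises only when the pivot is a buyer and $x<p$, and it is then at most $p-x$. Let $R$ be the number of members of $H$ who stray. Let $R_B$ be the number of buyers among them, and let $R_{-j}$ be the number other than trader $j$.

When a cost arises, $R\ge1$. Also $Q\ge k-R_B+1$, because the pivot and all insider buyers who do not stray are active. Therefore

$$\sum_{\text{active sellers }j}R_{-j}\ \ge\ QR-(R-R_B)\ =\ (Q-1)R+R_B\ \ge\ k .$$

For each seller let $\omega_j=(p-\max(v_j,b_j))^+$. Active sellers have $\omega_j\ge p-x$. So in every outcome the cost is at most $\frac1k\sum_j\omega_jR_{-j}$, where the sum is over all sellers. Since $\omega_j$ and $R_{-j}$ are independent, the expected cost is at most $\frac fk\sum_j\mathbf E\omega_j$.

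For $u\in J$, the expected number of sellers who bid below $u$ is at most $k+\frac14$. With (5) and (6), this gives

$$\sum_j\mathbf E\omega_j\le\int_{-\infty}^s\mathbf ES\,du+(k+\tfrac14)|J|\le9\,\mathrm{GFT}/\lambda .$$

*Comparison.* In equilibrium the benefit is at most the cost. Dividing by $f$, we obtain

$$\sum_i\mathbf Eh_i\le2|J|+\frac{18\,\mathrm{GFT}}{\lambda k}.$$

Finally, $\int_p^ta_B\le\sum_i\mathbf Eh_i+f_L(p)|J|$. Applying (5) proves the lemma. $\square$

*Proof of the upper bound in Theorem 3.* Since $\sigma\le\sqrt{2K}$, Lemma 1(e) gives

$$\Delta(1)\le\frac{CM}{K(1+\sigma)}. \tag{7}$$

If almost every price is covered, the result follows from (3), (7) and Lemma 7. Otherwise $J$ is nonempty and $\sigma<1$.

*Case $k=0$.* For $p\in J$, the probability of exactly one stray is at least $(f_H+f_L)/2$, which is at least $K/2$ by (4). One stray implies $z\ne0$. Since $K\le1/2$, we get $\Pr(z\ne0)\ge K/21$ at almost every price, inside or outside $J$. Lemma 5 then gives $\mathrm{OPT}\le M\le21\,\mathrm{GFT}/(\lambda K)$, which suffices.

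*Case $k\ge1$.* There is no pair $p<p'$ with $f_L(p)=f_H(p')=0$. If there were, then $y<p<p'<x$ almost surely. An insider buyer could bid $p'$, still buy for certain, and pay strictly less.

Let $p^*=\inf\{p\in J:f_H(p)>0\}$, with $p^*=t$ if this set is empty. Then $f_H>0$ on $(p^*,t)$ and $f_L>0$ on $(s,p^*)$. Apply Lemma 9 to the right of $p^*$ and its mirror image to the left, and let $p\to p^*$. This gives

$$\int_J\min(a_B,a_S)\,dp\le\frac{42\,\mathrm{GFT}}{\lambda k}.$$

On $J$ we have $\mathbf ED\le k+a_B$ and $\mathbf EA_B\le a_B+\frac14$, and likewise for sellers. By (4), $K\le3k/2$. Together with (3) and (5), these bounds give

$$M\le\frac{64\,\mathrm{GFT}}{\lambda},\qquad\int_J\min(\mathbf EA_B,\mathbf EA_S)\,dp\le\frac{64\,\mathrm{GFT}}{\lambda K}.$$

The result now follows from Lemma 7, (7) and $\sigma<1$. $\square$

## 4 Multi-Unit Traders and Approximate Equilibrium

A trader with several units can withhold one to improve the price on the others. Many traders can profit from this in the same auction, so the proof of Lemma 6 no longer applies. Fluctuating volume restores the guarantee.

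A profile has *no overbidding* if every buy bid is at most its unit's value and every sell bid is at least its unit's value. Its *total regret* $\epsilon$ is the sum, over traders, of the most that each can gain in expectation by changing strategy.

**Theorem 10.** *Let $\kappa\in[0,1]$. Every profile with no overbidding, total regret $\epsilon$ and $\sigma\ge Cd^2$ satisfies*

$$\mathrm{OPT}-\mathrm{GFT}\le C\left(\frac{d^4}{K\sigma}+d^2e^{-c\sigma/d^2}\right)(\mathrm{GFT}+\epsilon)+6\epsilon .$$

For fixed $d$, $\epsilon=0$ and $\sigma=\Theta(\sqrt K)$, the relative loss is $O(K^{-3/2})$. The equilibria of Section 6 have no overbidding, so this rate is tight. We do not claim that the dependence on $d$ is tight.

The following lemma takes the place of log-concavity. It is proved in the appendix.

**Lemma 11.** *There is an absolute integer constant $C_1$ with the following property. If $r=C_1d^2$ and $\sigma\ge16r$, then every price satisfies at least one of*

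*(i) $\Pr(|z|\le2d)\le e^{-\sigma/(96r)}$;*

*(ii) $\Pr(-r+d\le z<-2d)\ge2d\,\Pr(|z|\le2d)$.*

*Proof of Theorem 10.* Take $r$ as in Lemma 11, and define

$$U=\int\mathbf E[I_B\mathbf 1\{z<-d\}]\,dp,\qquad\Gamma=\int\mathbf E[\min(A_B,S)\mathbf 1\{|z|\le d\}]\,dp\le M .$$

By Observation 1, the expected loss at prices with $z\le0$ is at most $U+\Gamma$. Prices with $z\ge0$ are symmetric.

*Truthful deviations.* Let buyer $i$ bid her values. Let $Q_i$ be the number of units she was buying, and let $A_i(p)\le d$ be her contribution to $A_B(p)$. The deviation raises $z(p)$ by $A_i(p)$ and moves the price to some $P'\ge P$.

Her new utility is the sum of $(v-P')^+$ over her units. Her gain is therefore at least the sum of $(v-P')^+$ over her formerly idle units, minus $Q_i(P'-P)$.

If $z(p)<-d$, then $P'<p$. Moreover, $x$ and $y$ can move past $p$ only if $A_i(p)\ge1$ and $-d\le z(p)\le0$. So $P'-P$ is at most the measure of such prices. When $z(p)\le0$, we have

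$$\sum_iQ_i\mathbf 1\{A_i\ge1\}\le\min(dA_B,Q)\le d\min(A_B,S).$$

Summing over buyers gives

$$U\le d\,\Gamma+\epsilon. \tag{8}$$

The buyers' utilities under these deviations also sum to at least $\int D\,\mathbf 1\{z<-d\}\,dp$. Add the mirror image and apply Lemma 1(d) and (c). Since $\sigma\ge Cd^2$, this gives

$$\mathrm{GFT}+\epsilon\ge\int w\cdot\Pr(|z|>2d)\,dp\ge M/2. \tag{9}$$

*Bounding $\Gamma$.* Since $A_B\le D$, Lemma 1(d) shows that prices of type (i) contribute at most $e^{-\sigma/(96r)}M$ to $\Gamma$. At a price of type (ii), the two inequalities of Lemma 1(d) give

$$2d\,\mathbf E[A_B\mathbf 1\{|z|\le d\}]\le\mathbf E[A_B\mathbf 1\{-r\le z<-d\}].$$

Suppose that $-r\le z(p)<0$. Let $j\le r$ be the number of active buy units with bid below $p$. Exactly $j'=A_B-I_B$ of them have value above $p$. If $j'\ge1$, then $D\ge Q-j+j'\ge Qj'/j$ and $S\ge Q$. Hence $A_B-I_B\le r\min(D,S)/Q$. Integrating over prices,

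$$2d\,\Gamma\le U+r\Delta(r)+2d\,e^{-\sigma/(96r)}M .$$

Combining this with (8), we obtain

$$U+\Gamma\le3\epsilon+2r\Delta(r)+4d\,e^{-\sigma/(96r)}M.$$

By Lemma 1(a), $K\ge\sigma^2/(2d)\ge4d$. So Lemma 1(e) applies, and $e^{-K/(18d)}\le e^{-c\sigma/d^2}$. Adding the mirror image and using (9) proves the theorem. $\square$

## 5 Statistical Properties of the Guarantee

We return to $d=1$. A certificate needs only lower confidence bounds on $K$ and $\sigma$.

**Corollary 12.** *Let $Q_1,Q_2$ be the volumes of two independent plays of an equilibrium, and let $\delta\in(0,1)$. Put*

$$\hat K=Q_1/2-2\ln(1/\delta),\qquad\hat\sigma=\sqrt{\delta/2}\,|Q_1-Q_2| .$$

*With probability at least $1-2\delta$, either $\hat K\le0$ or*

$$\mathrm{OPT}\le\left(1+\frac{C}{\lambda^2\hat K(1+\hat\sigma)}\right)\mathrm{GFT}.$$

*With $\hat\sigma$ replaced by $0$, the statement uses one auction and holds with probability at least $1-\delta$.*

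*Proof.* Lemma 1(a) with $t=K+4\ln(1/\delta)$ gives $\Pr(\hat K>K)\le\delta$. Since $\mathbf E(Q_1-Q_2)^2=2\sigma^2$, Markov's inequality gives $\Pr(\hat\sigma>\sigma)\le\delta$. Apply Theorem 3. $\square$

## 6 Worst-Case Markets

To build inefficient equilibria, we choose the bids first and recover values from the first-order conditions of Rustichini et al. [1994].

*Proof of the lower bound in Theorem 3.* Fix integers $N\ge1$ and $k\ge0$, and let $\psi(u)=\arctan(\sqrt N(u-\frac12))$. There are $N$ *marginal* buyers and $N$ marginal sellers. Each draws an independent uniform quantile $u\in[0,1]$ and bids $\psi(u)$. Their values are

$$v_B(u)=\psi(u)+\frac{\kappa u\psi'(u)}{N},\qquad v_S(u)=\psi(u)-\frac{(1-\kappa)(1-u)\psi'(u)}{N}.$$

Both functions lie in $(-3,3)$. Both are strictly increasing, because $|\psi''|\le\sqrt N\psi'$. There are also $k$ buyers with value $3$ who bid $\psi(1)$, and $k$ sellers with value $-3$ who bid $\psi(0)$.

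*Equilibrium.* For every buyer, $Y_i$ is the $N$-th lowest bid of the other marginal traders. Let $\phi$ be the density of its quantile. For $0<u<1$, the event $Y_i<\psi(u)<X_i$ says that exactly $N$ of their quantiles lie below $u$, and it has probability $u\phi(u)/N$.

The utility of value $v$ from the bid $\psi(u)$ therefore has derivative $\phi(u)(v-v_B(u))$ in $u$. Bids outside $[\psi(0),\psi(1)]$ do no better than the nearest endpoint. So all buyers are best responding, and sellers are symmetric.

*Volume.* The variable $Q-k$ is hypergeometric, with mean $N/2$ and variance $N^2/(8N-4)\ge N/8$. Also $\mathrm{GFT}\le6(k+N)$.

*Loss.* Let $u<u'$ be the two middle quantiles. Their joint density is $N^2\binom{2N}{N}(u(1-u'))^{N-1}$. Consider the region

$$\tfrac12-\tfrac1{4\sqrt N}\le u\le\tfrac12,\qquad0\le u'-u\le\tfrac1{8N}.$$

There $u(1-u')\ge\frac14(1-\frac1{2N})$. Since $\binom{2N}{N}\ge4^N/(2\sqrt N)$, the density is at least $N^{3/2}$. The region thus has probability at least $1/32$.

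Independently, with probability at least $1/4$, the quantile $u$ belongs to a buyer and $u'$ to a seller. Both are then idle, although

$$v_B(u)-v_S(u')\ge\frac1{4N}\cdot\frac{16\sqrt N}{17}-\frac{\sqrt N}{8N}\ge\frac1{10\sqrt N}.$$

Hence $\mathrm{OPT}/\mathrm{GFT}\ge1+c/((k+N)\sqrt N)$.

For $K\ge1/8$, take $k=\lceil K\rceil$ and $N=\max(1,\lceil8\sigma^2\rceil)$. The volume has the required moments, $k+N\le33K$, and $\sqrt N\le3(1+\sigma)$. This gives the bound.

For $K<1/8$, take one buyer with value $1$ who bids $0$, and one seller. With probability $q=4K$, the seller has value $0$ and bids $0$. Otherwise she has value $1/2$ and bids $1$. This is an equilibrium. Its volume has mean $q$ and variance $q(1-q)\ge2K$, and its ratio is $1+(1-q)/(2q)\ge1+1/(16K)$. $\square$

With $k=0$, each side of the first market is identically distributed and the equilibrium is symmetric and pure. The relative loss is still $\Omega(N^{-3/2})$. The classical $1/N^2$ rate is therefore not uniform over distributions.

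Our last result shows why the hypotheses of Theorem 3 are needed.

**Proposition 13.** *With $d=1$, the ratio $\mathrm{OPT}/\mathrm{GFT}$ is unbounded in each of the following classes.*

*(a) Equilibria with independent values and $K>0$, in markets with any prescribed lower bound on the expected number of efficient trades.*

*(b) Equilibria with correlated values and any prescribed lower bounds on $K$ and $\sigma$.*

*(c) Profiles with no overbidding, constant volume $k$ and total regret at most $\eta\,\mathrm{GFT}$, for any $k\ge1$ and $\eta\in(0,1)$.*

*Proof.* (a) Fix $n\ge2$ and let $V=2^{(n-1)/\kappa}-1$. Each of $n$ buyers has value $-V$ or $1$ with equal probability. Her bid has distribution function $(1-b)^{-\kappa/(n-1)}$ on $[-V,0]$, where the atom of mass $1/2$ at $-V$ is the bid of the low type.

There are $n$ sellers with value $0$ who bid $2$. One more seller has value and bid $2$, except that with probability $\delta$ she has value $-(2^n+1)V$ and bids $-V$.

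A buyer can trade below the price $2$ only when this low seller appears. Her highest rival bid has distribution $\Psi(b)=(1-b)^{-\kappa}$. Since $(1-b)\Psi'=\kappa\Psi$, the high type is indifferent on $(-V,0]$, and no other bid does better. The low type cannot profit.

No seller can obtain a positive price. If the low seller raises her bid, she gains at most $V$ on the price, and she forfeits $2^nV$ with probability $2^{-n}$. Lowering her bid changes nothing. So this is an equilibrium with $K=\delta$. The expected number of efficient trades and $\mathrm{OPT}$ are both at least $n/2$, while $\mathrm{GFT}\to0$ as $\delta\to0$.

(b) Take the first market of this section with $k$ and $N$ large, and let $\eta=\psi(1)/2$. Add $n$ buyers who always bid $-4$ and $n$ sellers who always bid $4$. On the event $\{y<-\eta,\ x>\eta\}$, give the new buyers value $\eta$ and the new sellers value $-\eta$. Otherwise their values equal their bids. This event has positive probability and is determined by the original traders' values.

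The original traders are still best responding. A new buyer with value $\eta$ knows that she would pay at least $x>\eta$, and one with value $-4$ cannot profit either. New sellers are symmetric. As $n\to\infty$, volume and $\mathrm{GFT}$ stay fixed while $\mathrm{OPT}\to\infty$.

(c) Let $k$ buyers with value $1$ bid $\eta$, and let $k$ sellers with value $-1$ bid $-\eta$. Add $n$ buyers with value $\eta$ who bid $-1$, and $n$ sellers with value $-\eta$ who bid $1$. Then $\mathrm{GFT}=2k$, the total regret is at most $2k\eta$, and $\mathrm{OPT}\ge2n\eta$. $\square$

## A Probability Estimates for Volume and Excess Demand

We use the Efron–Stein and Bernstein inequalities [Boucheron et al., 2013], and the following two results.

**Self-bounding functions** [McDiarmid and Reed, 2006]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th variable. Suppose that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le aZ$. Then for $t>0$,

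$$\Pr(Z\ge\mathbf EZ+t)\le e^{-t^2/(2a(\mathbf EZ+t))},\qquad\Pr(Z\le\mathbf EZ-t)\le e^{-t^2/(2a\mathbf EZ+2t/3)}.$$

**Nonuniform Berry–Esseen bound** [Bikelis, 1966]. Let $\xi_i$ be independent and centered, with total variance $\tau^2>0$. Let $\Phi$ be the standard normal distribution function. Then

$$\Big|\Pr\big(\textstyle\sum_i\xi_i\le\tau u\big)-\Phi(u)\Big|\le\dfrac{C\sum_i\mathbf E|\xi_i|^3}{\tau^3(1+|u|^3)}.$$

If $|\xi_i|\le d$, the right side is at most $Cd/(\tau(1+|u|^3))$.

Below, $\nu=|\mathbf Ez(p)|$ and $\tau^2=\operatorname{Var}z(p)$. The variable $z(p)$ is a sum of independent contributions, one for each trader, each with range at most $d$. A random tie-breaking order is generated by independent labels, which we attach to the traders.

*Proof of Lemma 1.* (a) The volume is the largest $j$ such that the $j$-th highest buy bid outranks the $j$-th lowest sell bid. Let $Q_{-i}$ be this number after trader $i$ is deleted. Then $Q-Q_{-i}$ lies between $0$ and the number of her active units. So $0\le Q-Q_{-i}\le d$ and $\sum_i(Q-Q_{-i})\le2Q$.

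Efron–Stein gives $\sigma^2\le\mathbf E\sum_i(Q-Q_{-i})^2\le2dK$. The tail bounds follow by taking $Z=Q/d$ and $a=2$.

(b) If $x>p$, every active buy bid is above $p$ and every sell bid below $p$ is active. So $\hat S\le Q\le\hat D$. If $x<p$, the same reasoning gives $\hat D\le Q\le\hat S$. Thus $|Q-\hat D|\le|z|$. Since $\hat D$ and $\hat S$ are independent, $\operatorname{Var}\hat D\le\tau^2$. It follows that

$$\sigma\le\tau+\sqrt{\mathbf E[z^2]}\le2\sqrt{\mathbf E[z^2]}\le2(\tau+\nu).$$

(c) Suppose that $\tau>0$. After standardization, the window $[-r,r]$ has length $2r/\tau$ and lies at distance $u_0=(\nu-r)^+/\tau$ from the origin. Its normal measure and the Berry–Esseen errors at its ends are each at most $Cr/(\tau(1+u_0))$. Hence

$$(\tau+(\nu-r)^+)\Pr(|z|\le r)\le Cr.$$

This also holds when $\tau=0$. Since $1+\sigma\le2(\tau+(\nu-r)^+)+3r$, the claim follows.

(d) Replace trader $i$ by an independent copy, and let $(\tilde z,\tilde Q)$ be the new excess demand and volume. This pair has the law of $(z,Q)$ and is independent of $T_i$. Since $|\tilde z-z|\le d$, both inequalities hold for $T_i$. Sum over $i$.

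(e) In the same coupling, $|\tilde Q-Q|\le d$, because both lie in $[Q_{-i},Q_{-i}+d]$. If $d=1$ or $K\ge4d$, then

$$\frac{\mathbf 1\{Q\ge1,|z|\le r\}}{Q}\le\frac{\mathbf 1\{|\tilde z|\le2r\}}{\max(1,\tilde Q-d)}\le\frac4K\mathbf 1\{|\tilde z|\le2r\}+\mathbf 1\{\tilde Q\le K/2\}.$$

Multiply by the contribution of trader $i$ to $D(p)$, take expectations, and sum over $i$. Do the same for $S(p)$ and keep the smaller bound. Apply (a) and (c), and integrate over $p$. $\square$

*Proof of Lemma 11.* Recall that $\tau+\nu\ge\sigma/2\ge8r$.

*Case $\tau^2<er\nu$.* Here $\nu\ge\sigma/4$. Otherwise $\tau>\sigma/4$, which would give $\sigma<4er<16r$. In particular $\nu\ge4d$, and Bernstein's inequality gives

$$\Pr(|z|\le2d)\le\exp\left(-\frac{\nu^2}{8(\tau^2+d\nu/6)}\right)\le e^{-\nu/(24r)}\le e^{-\sigma/(96r)}.$$

This is (i).

*Case $\tau^2\ge er\nu$.* Here $\tau+\tau^2/(er)\ge8r$, so $\tau\ge2r$. For $|\theta|\le1/r$, let $\Pr_\theta$ be the law with density proportional to $e^{\theta z}$. The traders remain independent under this law.

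The density of each trader's new law with respect to her old one lies in $[1/e,e]$. So the variance $\tau_\theta^2$ of $z$ under $\Pr_\theta$ is at least $\tau^2/e\ge r^2$. The derivative of $\mathbf E_\theta z$ in $\theta$ is $\tau_\theta^2$, and $\nu\le\tau^2/(er)$. We can therefore choose $|\theta|\le1/r$ with $\mathbf E_\theta z=0$.

For this $\theta$ and large $C_1$, the Berry–Esseen bound gives

$$\Pr\nolimits_\theta(|z|\le2d)\le\frac{Cd}{\tau_\theta},\qquad\Pr\nolimits_\theta(-r+d\le z<-2d)\ge\frac{cr}{\tau_\theta},$$

where $C$ and $c$ do not depend on $C_1$. On the event $|z|\le r$, the likelihood ratio between $\Pr$ and $\Pr_\theta$ varies by a factor of at most $e^2$. Under the original law, the second probability is thus at least $cr/d=cC_1d$ times the first. Taking $C_1$ large enough gives (ii). $\square$
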